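# Mean-Utility Portfolio Selection with a Moving Target Reviewed at Finitely Many Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the moving target problem of Jin and Yang, an investor minimizes the expected loss $\mathbb E\,h(X_T-\mathbb EX_T)$ and must satisfy $\mathbb E_t[X_T]=X_te^{\int_t^T\mu_sds}$ at every instant. We ask whether this is the limit of the problem in which trading is continuous but the target is checked only at finitely many dates. We answer the question for the optimal value at time zero and for every finite convex loss $h\ge0$ with $h(0)=0$. The market is complete and Brownian, with bounded deterministic coefficients. Initial wealth is positive, and the Sharpe ratio and the required excess return are bounded below by positive constants.

Unless $h(-x)$ eventually exceeds $x\exp(c\sqrt{\log x})$ for some $c>0$, the infimum of the risk is zero for every finite review schedule. If it does, the infimum converges, as reviews become frequent, to the value of an explicit control problem. We give a necessary and sufficient condition for this limit to equal the value under continuous review. Equality holds for $|x|^p$ with $p>1$. It fails in every such market for the semivariance and for the exponential loss.

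## 1 Introduction

A mean-risk investor usually fixes her expected terminal wealth once. Jin, Yan and Zhou [9] studied that problem in a complete market for convex losses, and found that the infimum of a downside risk is in general not attained. Jin and Yang [10] replaced the fixed target by one that moves with current wealth and must be met at all times. They gave sufficient conditions for equilibria when $h$ is $x^2/2$, $-x^3/3$, $x^4/4$ or $x^-$, and they also mentioned the exponential function. For the variance, He and Jiang [8] obtained the equilibrium with such a target in closed form. Chen and Zhou [1] treated a naive investor who re-optimizes on a grid of vanishing mesh, and Czichowsky [3] proved that discrete time-consistent mean-variance strategies converge to continuous ones. Redeker and Wunderlich [14] compared discrete and continuous dynamic risk constraints numerically, with trading discretized as well.

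This paper asks whether the constraint of [10] describes a target that is checked very often. The investor trades continuously, but has to meet the target only on a finite schedule $\Pi$. We write $V_\Pi$ for the infimum of her risk at time zero, and $V$ for the same quantity under continuous review. Under the assumptions of Section 2.1, which include deterministic coefficients and a required return above the interest rate, the answer is governed by two indices of the convex loss $h\ge0=h(0)$:
$$
\ell=\liminf_{x\to\infty}\frac{\log^+\big(h(-x)/x\big)}{\sqrt{\log x}},\qquad 
\kappa=\lim_{x\to\infty}\frac{h(x)}{x}. \tag{1.1}
$$

- If $\ell=0$, then $V_\Pi=0$ for every $\Pi$. This covers $x^-$, and also superlinear losses such as $|x|\log(1+|x|)$.
- If $\ell>0$ and $\kappa=\infty$, then $V_\Pi\to V$ as the mesh tends to zero.
- If $\ell>0$ and $\kappa<\infty$, then $V_\Pi$ converges to the value $\widehat V$ in (4.1). The investor holds a fraction of the continuous-review portfolio and makes up the missing expected return with lottery-like claims. When the ratio $\gamma$ of the squared Sharpe ratio to the required excess return is constant, $\widehat V=V$ if and only if $y^\gamma(\kappa-h'(y-K))$ is nondecreasing in $y>0$. Here $K$ is the target at time zero.

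The first case relies on negative wealth. If bankruptcy is prohibited, the limit is $\widehat V$ for every $h$.

The proofs rest on the observation that discrete *review* is dual to discrete *trading* in a fictitious asset. It is known that discrete trading with nonnegative wealth leads in the limit to portfolio constraints; see Temme [17] and the discussion in Kreps and Schachermayer [12]. We also borrow several techniques. Payoffs concentrated on extreme states appear in [9]. The duality follows the ideas of Cvitanić and Karatzas [2] and El Karoui, Peng and Quenez [4]. Lemma 4.2 is in the spirit of Hajek [7]. The multiplicative discretization and the midpoint argument of Section 4 follow Kardaras and Platen [11].

Section 2 sets up the problem and solves it under continuous review. Section 3 treats the losses for which the risk collapses. Section 4 finds the limit when $\ell>0$. Section 5 decides when that limit equals $V$ and works out particular losses. Section 6 concludes.

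## 2 Problem setting

### 2.1 Notations and assumptions

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$, and let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. We write $L^2$ for the square-integrable $\mathcal F_T$-measurable variables and $L^2_{\mathcal F}$ for the square-integrable progressive processes. The set of progressive processes with values in $[0,1]$ is $\mathcal B$. As in [10], a portfolio $\pi\in L^2_{\mathcal F}$ generates the wealth
$$
dX_t=(r_tX_t+\pi_t^\top\sigma_t\theta_t)\,dt+\pi_t^\top\sigma_t\,dW_t,\qquad X_0=x_0 .
$$
Here $\theta$ is the market price of risk. The required return is $\mu$, and $\delta=\mu-r$. We assume the following throughout.

1. The coefficients $r,\mu,\theta,\sigma,\sigma^{-1}$ are deterministic, Borel and bounded.
2. The functions $|\theta|$ and $\delta$ are bounded below by positive constants, and $x_0>0$.
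3. The loss $h:\mathbb R\to[0,\infty)$, called the utility function in [10], is convex with $h(0)=0$.

The argument of $h$ will have mean zero. Hence any finite convex function can be brought to the form in 3 by subtracting a supporting line at $0$.

We use two standard results.

**Fact 2.1.**

(a) (Pardoux and Peng [13].) Let $F(t,y,z)$ be Borel and uniformly Lipschitz in $(y,z)$, with $F(t,0,0)=0$. For $\xi\in L^2$, the equation $dy=F(t,y,z)dt+z^\top dW$, $y_T=\xi$, has a unique adapted solution with $z\in L^2_{\mathcal F}$ and $\sup_t|y_t|\in L^2$.

(b) (Sion [16].) Let $A$ and $A'$ be convex subsets of topological vector spaces, with $A$ compact. Suppose $\mathcal L:A\times A'\to\mathbb R$ is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Then $\max_A\inf_{A'}\mathcal L=\inf_{A'}\max_A\mathcal L$.

### 2.2 Motivation of the problem

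A portfolio *meets the target at time $t$* if
$$
\mathbb E_t[X_T]=X_te^{\int_t^T\mu_sds}.
$$
At time zero this says $\mathbb EX_T=K$, where $K=x_0e^{\int_0^T\mu_sds}$.

A client can inspect a portfolio only finitely often. A *review schedule* is a set $\Pi=\{0=t_0<\dots<t_n=T\}$, and $|\Pi|$ is its mesh. Let $\mathcal A_\Pi$ be the set of terminal wealths of portfolios that meet the target at every $t\in\Pi$. Define
$$
V_\Pi=\inf_{\xi\in\mathcal A_\Pi}\mathbb E\,h(\xi-K).
$$
Let $V\in[0,\infty]$ be the same infimum over portfolios that meet the target at every $t\in[0,T]$. The case $n=1$ is the problem of [9], and $V$ is the time-zero problem of [10]. Clearly $V_\Pi\le V$. We want the limit of $V_\Pi$ as $|\Pi|\to0$.

### 2.3 Transformation of the problem

Following [10], put $Y_t=X_te^{\int_t^T\mu_sds}$ and $u_t=e^{\int_t^T\mu_sds}\sigma_t^\top\pi_t$. Then $Y_0=K$, $Y_T=X_T$, and
$$
dY_t=(\theta_t^\top u_t-\delta_tY_t)\,dt+u_t^\top dW_t. \tag{2.1}
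$$
The target at time $t$ becomes $\mathbb E_t[Y_T]=Y_t$. Define $H$ by
$$
dH_t=H_t(\delta_t\,dt-\theta_t^\top dW_t),\qquad H_0=1 .
$$
By Itô's formula $HY$ has no drift. It is a martingale because $\sup_t H_t|Y_t|$ is integrable.

For a schedule $\Pi$ and $1\le i\le n$, set
$$
\rho_i=\frac{H_{t_i}}{H_{t_{i-1}}},\qquad m_i=\int_{t_{i-1}}^{t_i}\delta_s\,ds,\qquad \nu_i=\Big(\int_{t_{i-1}}^{t_i}|\theta_s|^2ds\Big)^{1/2} .
$$
Then $\log\rho_i=m_i-\nu_i^2/2+\nu_iU_i$, where $U_i$ is standard normal and independent of $\mathcal F_{t_{i-1}}$.

**Lemma 2.2.** Let $\xi\in L^2$ and $M_i=\mathbb E_{t_i}[\xi]$. Then $\xi\in\mathcal A_\Pi$ if and only if $M_0=K$ and $\mathbb E_{t_{i-1}}[\rho_iM_i]=M_{i-1}$ for all $i$. In particular $\mathcal A_\Pi$ is convex, and the following hold.

(a) Suppose each $R_i$ is $\mathcal F_{t_i}$-measurable, $\mathbb E_{t_{i-1}}[R_i^2]$ is bounded, and
$$
\mathbb E_{t_{i-1}}[R_i]=\mathbb E_{t_{i-1}}[\rho_iR_i]=1. \tag{2.2}
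$$
Then $K\prod_iR_i\in\mathcal A_\Pi$.

(b) If $\xi\in\mathcal A_\Pi$ and each $b_i$ is bounded and $\mathcal F_{t_{i-1}}$-measurable, then
$$
\mathbb E\Big[\xi\prod_i\big(1+b_i(\rho_i-1)\big)\Big]=K.
$$

*Proof.* By Fact 2.1(a), equation (2.1) has a unique solution with $Y_T=\xi$. It satisfies $H_tY_t=\mathbb E_t[H_T\xi]$. Now $\xi\in\mathcal A_\Pi$ means that $Y_0=K$ and $Y_{t_i}=M_i$ for all $i$. Equivalently, $M_0=K$ and $(H_{t_i}M_i)_i$ is a martingale. This is the stated condition.

In (a) the product lies in $L^2$ and $M_i=KR_1\cdots R_i$. In (b) the sequence $M_i\prod_{j\le i}(1+b_j(\rho_j-1))$ is a martingale. ∎

Thus the variables $\xi/K$ are the square-integrable signed martingale densities of the fictitious asset $H$, observed on $\Pi$.

For $x>0$ we shall use the bounded variables
$$
\Lambda_i^x=\mathbf 1_{\{\rho_i<x\}}/\mathbb P(\rho_i<x). \tag{2.3}
$$
They have mean one. The number $\mathbb E[\rho_i\Lambda^x_i]$ is at most $x$, is continuous in $x$, and tends to $e^{m_i}>1$ as $x\to\infty$.

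### 2.4 The benchmark of continuous review

Put $a_t=\delta_t/|\theta_t|$, and let $B_t=\int_0^t\theta_s^\top dW_s/|\theta_s|$, a scalar Brownian motion. For $\beta\in\mathcal B$, the portfolio
$$
\pi_t=\beta_t\,\frac{\delta_t}{|\theta_t|^2}(\sigma_t^\top)^{-1}\theta_tX_t
$$
gives a positive process $Y^\beta$ with
$$
dY^\beta_t=Y^\beta_t\big[-(1-\beta_t)\delta_t\,dt+\beta_ta_t\,dB_t\big],\qquad Y_0^\beta=K. \tag{2.4}
$$
We write $Y^*$ for the case $\beta\equiv1$. Note that
$$
K-\mathbb EY^\beta_T=\mathbb E\int_0^T(1-\beta_t)\delta_tY_t^\beta\,dt\ge0, \tag{2.5}
$$
with equality only if $\beta=1$ almost everywhere.

The next lemma is a standard tool of filtering theory.

**Lemma 2.3.** On some filtered space, let $\widetilde B$ be a scalar Brownian motion, and let $(\mathcal G_t)$ be its own augmented filtration. Let $y_t=y_0-\int_0^t\lambda_sds+N_t$, where $y_0$ is constant and $N$ is a continuous square-integrable martingale with $N_0=0$ and $d\langle N,\widetilde B\rangle=v\,dt$. Assume that $\lambda$ and $v$ are progressive and square-integrable. Let a hat denote conditional expectation at time $t$ given $\mathcal G_t$. Then
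$$
\hat y_t=y_0-\int_0^t\hat\lambda_s\,ds+\int_0^t\hat v_s\,d\widetilde B_s .
$$

*Proof.* For $s\le t$ we have $\mathbb E[\lambda_s|\mathcal G_t]=\hat\lambda_s$, since the increments of $\widetilde B$ after $s$ are independent of the past.

Every square-integrable $\mathcal G_t$-measurable variable has the form $c+\int_0^t\eta\,d\widetilde B$ with $\eta$ adapted to $(\mathcal G_s)$. Its inner product with $N_t$ is $\mathbb E\int_0^t\eta v\,ds=\mathbb E\int_0^t\eta\hat v\,ds$. Hence $\mathbb E[N_t|\mathcal G_t]=\int_0^t\hat v\,d\widetilde B$. ∎

**Proposition 2.4.** $V=\mathbb E\,h(Y^*_T-K)$.

*Proof.* The target is met at all times exactly when $Y$ is a martingale. This is the case for $Y^*$. For any such $Y$, the drift in (2.1) vanishes, so $d\langle Y,B\rangle=aY\,dt$. Lemma 2.3 with $\widetilde B=B$ gives $d\hat Y=a\hat Y\,dB$, so $\hat Y=Y^*$. Jensen's inequality completes the proof. ∎

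For the variance, this portfolio is the equilibrium of [8]. In the language of Section 2.3 it corresponds to the minimal martingale measure of $H$ [6], whose variance optimality under deterministic coefficients is classical [15]. The proof gives the same feedback rule from every initial date and wealth.

### 2.5 An estimate for the conjugate loss

Let $h^*(p)=\sup_x(px-h(x))$. This function is convex, lower semicontinuous and nonnegative, and $h^*(0)=0$. It is finite on $[0,\kappa)$ and infinite on $(\kappa,\infty)$.

**Lemma 2.5.** If $0<c<\ell$, there is a constant $C$ such that
$$
h^*(-q)\le Cq\exp\big((\log^+q)^2/c^2\big)\qquad\text{for all }q\ge0 .
$$

*Proof.* Choose $C>1$ such that $h(-x)\ge xe^{c\sqrt{\log x}}$ for $x\ge C$. We have $h^*(-q)=\sup_{x\ge0}(qx-h(-x))$. The terms with $x\ge C\exp((\log^+q)^2/c^2)$ are nonpositive, and each remaining term is at most $qx$. ∎

## 3 Loss functions like $h(x)=x^-$, for which the risk collapses

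### 3.1 Details of finding a portfolio with almost no risk

Between two reviews the investor can sell insurance against very expensive states. The premium pays for the required return, while the expected payout is very small.

**Theorem 3.1.** If $\ell<\sqrt2\,\nu_i$ for every $i$, then $V_\Pi=0$. In particular, if $\ell=0$, then $V_\Pi=0$ for every schedule.

*Proof.* Let $\Psi(z)=\mathbb P(U_1>z)$. For large $J$, let $z_i>\nu_i/2$ solve
$$
J\big[\Psi(z_i-\nu_i)-\Psi(z_i)\big]=1-e^{-m_i}.
$$
Put
$$
\Omega_i=\{U_i>z_i\},\qquad \varepsilon_i=J\Psi(z_i),\qquad D_i=1+\varepsilon_i-J\mathbf 1_{\Omega_i}.
$$
Since $\mathbb E[\rho_i\mathbf 1_{\Omega_i}]=e^{m_i}\Psi(z_i-\nu_i)$, we have $\mathbb ED_i=\mathbb E[\rho_iD_i]=1$.

As $J\to\infty$, the Gaussian tail estimate gives $z_i\sim\sqrt{2\log J}$ and $\Psi(z_i)/\Psi(z_i-\nu_i)\sim e^{-\nu_iz_i+\nu_i^2/2}$. Therefore
$$
\varepsilon_i=\frac{(1-e^{-m_i})\Psi(z_i)}{\Psi(z_i-\nu_i)-\Psi(z_i)}
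=\exp\Big(-\big(\sqrt2\,\nu_i+o(1)\big)\sqrt{\log J}\Big). \tag{3.1}
$$

By the properties of (2.3), we can choose $x_i$ such that $S_i=\Lambda_i^{x_i}$ satisfies $\mathbb E[\rho_iS_i]=1$. These variables do not depend on $J$. Let $R_i=D_i$ if none of $\Omega_1,\dots,\Omega_{i-1}$ has occurred, and let $R_i=S_i$ otherwise. By Lemma 2.2(a), $\xi=K\prod_iR_i\in\mathcal A_\Pi$.

Outside $\bigcup_i\Omega_i$ we have $\xi=K\prod_i(1+\varepsilon_i)$. On that union, and for large $J$, we have $-CJ\le\xi\le0$, where $C=K\prod_i\max(2,\|S_i\|_\infty)$.

Fix $c$ with $\ell<c<\sqrt2\min_i\nu_i$. There is a sequence $x\to\infty$ along which $h(-x)\le xe^{c\sqrt{\log x}}$. Take $J=(x-K)/C$. Since $\mathbb P(\Omega_i)=\varepsilon_i/J$, we obtain
$$
\mathbb E\,h(\xi-K)\le h\Big(K\prod_i(1+\varepsilon_i)-K\Big)+\frac xJ\,e^{c\sqrt{\log x}}\sum_i\varepsilon_i .
$$
Both terms tend to zero by (3.1). ∎

### 3.2 Conditions for obtaining a positive risk

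The constant $\sqrt2$ in Theorem 3.1 is sharp.

**Theorem 3.2.** Suppose $h(x)>0$ for all $x<0$. If $\ell>\sqrt2\,\nu_i$ for some $i$, then $V_\Pi>0$.

*Proof.* Lemma 2.2(b) gives $\mathbb E[\rho_i\xi]=K$ for $\xi\in\mathcal A_\Pi$. Apply the inequality $h(x)\ge px-h^*(p)$ with $x=\xi-K$ and $p=-\lambda\rho_i$, where $0<\lambda\le1$. It gives
$$
\frac{V_\Pi}{\lambda}\ge K(e^{m_i}-1)-\mathbb E\,\frac{h^*(-\lambda\rho_i)}{\lambda}.
$$
Lemma 2.5 with $c\in(\sqrt2\,\nu_i,\ell)$ shows that $h^*(-\rho_i)$ is integrable. Because $h$ is convex and positive on $(-\infty,0)$, the ratio $h^*(-q)/q=\sup_{x\ge0}(x-h(-x)/q)$ decreases to $0$ as $q\downarrow0$. By dominated convergence, the right side above is positive for small $\lambda$. ∎

For example, let $h$ be positive on $(-\infty,0)$ with $0<\ell<\infty$, let $|\theta|$ be constant, and let the reviews be equally spaced. Then $\ell^2/(2|\theta|^2)$ is a critical review period. The risk $V_\Pi$ is zero for longer periods and positive for shorter ones.

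## 4 Loss functions like $h(x)=x^4/4$ and $(x^-)^2$, for which $\ell>0$

Define
$$
\widehat V=\inf_{\beta\in\mathcal B}\Big\{\mathbb E\,h(Y_T^\beta-K)+\kappa\,\big(K-\mathbb EY^\beta_T\big)\Big\}, \tag{4.1}
$$
with the convention $\infty\cdot0=0$. In this problem the investor may miss the target, and she pays $\kappa$ for each unit of expected wealth that is missing. Proposition 2.4 gives $\widehat V\le V$. By (2.5), equality holds if $\kappa=\infty$.

### 4.1 Details of finding an upper bound

For small $\varepsilon$, the claim $\Lambda_i^\varepsilon$ is a lottery ticket with mean one and almost no cost. We use it to restore the mean at each review.

**Proposition 4.1.** For every $h$ and $\Pi$ we have $V_\Pi\le\widehat V$. More precisely, let $\beta\in\mathcal B$ make the expression in braces in (4.1) finite. Then there are nonnegative $\xi^\varepsilon\in\mathcal A_\Pi$ such that, as $\varepsilon\downarrow0$, we have $\xi^\varepsilon\to Y^\beta_T$ almost surely and $\limsup\mathbb E\,h(\xi^\varepsilon-K)$ is at most that expression.

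*Proof.* If $\kappa=\infty$, then $Y^\beta=Y^*$ and we take $\xi^\varepsilon=Y_T^*$. So let $\kappa<\infty$ and $0<\varepsilon<1$. Put
$$
R_i=Y^\beta_{t_i}/Y^\beta_{t_{i-1}},\qquad \bar R_i=\mathbb E_{t_{i-1}}[R_i]\in(0,1],\qquad e_i=\mathbb E[\rho_i\Lambda_i^\varepsilon]\le\varepsilon .
$$
Since $HY^\beta$ is a martingale, $\mathbb E_{t_{i-1}}[\rho_iR_i]=1$. Define
$$
\lambda_i=\frac{1-\bar R_i}{1-e_i\bar R_i}\in[0,1],\qquad R_i'=(1-e_i\lambda_i)R_i+\lambda_i\Lambda_i^\varepsilon .
$$
Then $R_i'$ satisfies (2.2) and has bounded conditional second moment. Hence $\xi^\varepsilon=K\prod_iR_i'\in\mathcal A_\Pi$. Moreover $\xi^\varepsilon\ge(1-\varepsilon)^nY_T^\beta$, and $\xi^\varepsilon\le Y^\beta_T$ as soon as $\varepsilon<\min_i\rho_i$. This proves the almost sure convergence.

The function
$$
\phi(y)=h(y-K)+\kappa(K-y) \tag{4.2}
$$
is nonincreasing, and it is Lipschitz on $[0,\infty)$. Since $\mathbb E\xi^\varepsilon=K$,
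$$
\mathbb E\,h(\xi^\varepsilon-K)=\mathbb E\,\phi(\xi^\varepsilon)\le\mathbb E\,\phi\big((1-\varepsilon)^nY^\beta_T\big)\longrightarrow\mathbb E\,\phi(Y_T^\beta).
$$
The limit is the expression in (4.1). ∎

### 4.2 Details of finding a lower bound

We must show that no other way of exploiting the time between reviews survives in the limit. To do so we test $\mathcal A_\Pi$ against portfolios in the fictitious asset $H$ that neither borrow nor sell short. Let $\mathcal Z$ be the set of processes
$$
dZ_t=b_tZ_t\,\frac{dH_t}{H_t},\qquad Z_0\ge0,\quad b\in\mathcal B .
$$
Each is a nonnegative submartingale. For $\xi\in L^2$, let $(y,z)$ solve
$$
dy_t=-(\delta_ty_t-\theta_t^\top z_t)^+dt+z_t^\top dW_t,\qquad y_T=\xi . \tag{4.3}
$$
We first compare solutions of (4.3) with the processes $Y^\beta$.

**Lemma 4.2.** For each $\xi\in L^2$ there is $\beta\in\mathcal B$ such that
$$
\mathbb E\,\varphi(\xi)\ge\mathbb E\,\varphi\big(y_0^+Y_T^\beta/K\big)
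$$
for every nonincreasing convex Lipschitz function $\varphi$.

*Proof.* The process $y$ is a supermartingale. If $y_0\le0$, then $\mathbb E\varphi(\xi)\ge\varphi(\mathbb E\xi)\ge\varphi(0)$, and any $\beta$ will do.

Suppose $y_0>0$. Let $\tau$ be the first zero of $y$, or $T$ if there is none. The conditional Jensen inequality gives $\mathbb E\varphi(\xi)\ge\mathbb E\varphi(y_\tau)$. The pair $(y_{t\wedge\tau},z_t\mathbf 1_{\{t\le\tau\}})$ still has the dynamics (4.3). We may therefore assume $y\ge0$.

Put $w=\theta^\top z/|\theta|$ and $v=\min(w^+,ay)$. The drift of $y$ is $-\lambda$, where
$$
\lambda=|\theta|(ay-w)^+\ge|\theta|(ay-v). \tag{4.4}
$$
Let $\chi=v/w$ on $\{w>0\}$ and $\chi=0$ elsewhere. Then $0\le\chi\le1$ and $\chi w=v$.

Enlarge the space by an independent Brownian motion $W^0$, and set
$$
d\widetilde B=\chi\,dB+\sqrt{1-\chi^2}\,dW^0 .
$$
By Lévy's theorem $\widetilde B$ is a Brownian motion, and $d\langle y,\widetilde B\rangle=v\,dt$. Lemma 2.3 gives $d\hat y=-\hat\lambda\,dt+\hat v\,d\widetilde B$.

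Since $0\le v\le ay$ and $a$ is deterministic, we can write $\hat v=\tilde\beta a\hat y$, where $\tilde\beta$ takes values in $[0,1]$ and is progressive for the filtration of $\widetilde B$. By (4.4), $\hat\lambda\ge(1-\tilde\beta)\delta\hat y$. Let $\widetilde Y$ solve (2.4) with $(\tilde\beta,\widetilde B)$ in place of $(\beta,B)$. Itô's formula gives
$$
d(\hat y/\widetilde Y)=-\big(\hat\lambda-(1-\tilde\beta)\delta\hat y\big)\widetilde Y^{-1}dt\le0 .
$$
Hence $\hat y_T\le y_0\widetilde Y_T/K$, and
$$
\mathbb E\varphi(y_T)\ge\mathbb E\varphi(\hat y_T)\ge\mathbb E\varphi(y_0\widetilde Y_T/K).
$$
Finally, $\tilde\beta$ is almost everywhere a non-anticipating functional of $\widetilde B$. Evaluating that functional at $B$ gives $\beta\in\mathcal B$ such that $Y_T^\beta$ has the law of $\widetilde Y_T$. ∎

**Lemma 4.3.** Let $Q>0$, let $\psi:[0,Q]\to\mathbb R$ be continuous and concave, and put $\varphi(x)=\max_{0\le q\le Q}(\psi(q)-qx)$. Then there is $Z\in\mathcal Z$ with $Z\le Q$ and
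$$
\mathbb E\,\psi(Z_T)-KZ_0\ge I:=\inf_{\beta\in\mathcal B}\mathbb E\,\varphi(Y_T^\beta).
$$

*Proof.* The function $\varphi$ is convex, nonincreasing and $Q$-Lipschitz, and $I\ge\varphi(K)$.

Describe $Z\in\mathcal Z$ by the pair $(Z_0,\zeta)\in\mathbb R\times L^2_{\mathcal F}$, where $\zeta=bZ$. Then $Z=Z_0+\int\zeta\,dH/H$ depends linearly and continuously on this pair. The conditions $0\le Z_0\le Q$ and $0\le\zeta\le Z$ define a closed convex set. It is bounded by Gronwall's inequality, so it is weakly compact. On the product of this set with $L^2$, consider
$$
\mathcal L(Z,\xi)=\mathbb E[\varphi(\xi)+Z_T\xi]-KZ_0 .
$$

Given $\xi$, solve (4.3) and choose $b=\mathbf 1_{\{\delta y>\theta^\top z\}}$ and $Z_0=Q\mathbf 1_{\{y_0>K\}}$. The drift of $Zy$ is
$$
Z\big[b(\delta y-\theta^\top z)-(\delta y-\theta^\top z)^+\big]=0 .
$$
Since $\sup_tZ_t|y_t|$ is integrable, $\mathbb E[Z_T\xi]=Z_0y_0$. With $\beta$ from Lemma 4.2,
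$$
\mathcal L(Z,\xi)\ge\mathbb E\,\varphi\big(y_0^+Y^\beta_T/K\big)+Q(y_0-K)^+\ge\mathbb E\,\varphi(Y_T^\beta)\ge I .
$$
The middle inequality holds because $\varphi$ is nonincreasing and $Q$-Lipschitz, and $\mathbb EY^\beta_T\le K$.

By Fact 2.1(b), a single $Z$ satisfies $\mathcal L(Z,\xi)\ge I$ for all $\xi\in L^2$. Minimize pointwise over $|\xi|\le N$ and let $N\to\infty$. Monotone convergence gives
$$
\mathbb E\inf_x\big(\varphi(x)+Z_Tx\big)-KZ_0\ge I .
$$
The infimum equals $\psi(Z_T)$ if $Z_T\le Q$, and $-\infty$ otherwise. Thus $Z_T\le Q$ and the asserted inequality holds. Since $Z$ is a submartingale, $Z\le Q$ at all times. ∎

**Lemma 4.4.** Let $Z\in\mathcal Z$ with $Z\le Q$. For each $\Pi$ there are $\mathcal F_{t_{i-1}}$-measurable $b_i\in[0,1]$ such that
$$
Z^\Pi=Z_0\prod_i\big(1+b_i(\rho_i-1)\big)
$$
satisfies $0\le Z^\Pi\le2Q\rho^*$, where $\rho^*=\max(1,\rho_1,\dots,\rho_n)$, and such that $Z^\Pi\to Z_T$ in probability as $|\Pi|\to0$.

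*Proof.* We may assume $Z_0>0$. First take
$$
b_i=\frac1{t_i-t_{i-1}}\,\mathbb E_{t_{i-1}}\int_{t_{i-1}}^{t_i}b_t\,dt .
$$
The resulting step process is the orthogonal projection of $b$ onto the adapted step processes on $\Pi$. It converges to $b$ in $L^2_{\mathcal F}$, because bounded continuous adapted processes are dense.

For $t\in[t_{i-1},t_i]$ let $\varrho_t=H_t/H_{t_{i-1}}$. Starting from $Z_0$, define $\widetilde Z_t=\widetilde Z_{t_{i-1}}(1+b_i(\varrho_t-1))$. Then $\widetilde Z\in\mathcal Z$, with fraction
$$
\tilde b_t=\frac{b_i\varrho_t}{1-b_i+b_i\varrho_t},\qquad|\tilde b_t-b_i|\le|\varrho_t-1| .
$$
The paths of $\log H$ are uniformly continuous, so $\tilde b\to b$ in $L^2_{\mathcal F}$. The exponential formula for $\widetilde Z$ then shows that $\widetilde Z\to Z$ uniformly in probability.

Now replace $b_i$ by $0$ after the first review at which $\widetilde Z$ exceeds $2Q$. This gives the bound $2Q\rho^*$. Since $Z\le Q$, the probability that anything is changed tends to zero. ∎

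### 4.3 The limit of frequent reviews

**Theorem 4.5.** If $\ell>0$, then
$$
\lim_{|\Pi|\to0}V_\Pi=\widehat V,
$$
and the infimum in (4.1) is attained.

*Proof.* By Proposition 4.1, only the lower bound and the attainment remain.

*Step 1: truncating the slopes.* For $k\ge2$, put $\kappa_k=\min(k,(1-1/k)\kappa)$. By Section 2.5, $h^*$ is finite and continuous on $(-\infty,\kappa_k]$. The functions
$$
h_k(x)=\max_{-k\le p\le\kappa_k}\big(px-h^*(p)\big)
$$
are nonnegative and increase to $h$.

Fix $k$. Put $Q=k+\kappa_k$, and $\psi(q)=Kq-h^*(\kappa_k-q)$ for all $q\ge0$. The function $\varphi$ of Lemma 4.3 is then
$$
\varphi_k(x)=h_k(x-K)+\kappa_k(K-x).
$$
Let $I_k=\inf_\beta\mathbb E\varphi_k(Y^\beta_T)$, and take $Z$ and $Z^\Pi$ from Lemmas 4.3 and 4.4.

For $\xi\in\mathcal A_\Pi$, Lemma 2.2 gives $\mathbb E\xi=K$ and $\mathbb E[Z^\Pi\xi]=KZ_0$. Therefore
$$
\mathbb E\,h(\xi-K)\ge\mathbb E\big[(\kappa_k-Z^\Pi)(\xi-K)-h^*(\kappa_k-Z^\Pi)\big]=\mathbb E\,\psi(Z^\Pi)-KZ_0 . \tag{4.5}
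$$

*Step 2: letting the mesh tend to zero.* By convexity of $h^*$ and Lemma 2.5, there is a constant $C$, independent of $\Pi$, such that
$$
|\psi(Z^\Pi)|\le2KQ\rho^*+h^*(\kappa_k)+h^*(-2Q\rho^*)\le C\exp\big(C(\log\rho^*)^2\big).
$$
Each $\log\rho_i$ is Gaussian, with mean and variance of order $t_i-t_{i-1}$. Using $e^x-1\le xe^x$ and the Cauchy–Schwarz inequality, we obtain, for all sufficiently small $|\Pi|$,
$$
\mathbb E\,e^{2C(\log\rho^*)^2}\le1+2C\sum_i\big(\mathbb E(\log\rho_i)^4\big)^{1/2}\big(\mathbb E\,e^{4C(\log\rho_i)^2}\big)^{1/2}\le1+C'T .
$$
So $\psi(Z^\Pi)$ is bounded in $L^2$. It converges in probability to $\psi(Z_T)$, and hence in $L^1$. By (4.5) and Lemma 4.3,
$$
\liminf_{|\Pi|\to0}V_\Pi\ge I_k .
$$

*Step 3: removing the truncation.* The processes $Y^\beta$ are exactly the solutions of
$$
dY=(|\theta|v-\delta Y)\,dt+v\,dB,\qquad Y_0=K,
$$
with $v\in L^2_{\mathcal F}$ and $0\le v\le aY$. The solution is a continuous affine function of $v$, and the admissible $v$ form a bounded closed convex set. Hence $\mathcal Y=\{Y_T^\beta:\beta\in\mathcal B\}$ is weakly compact in $L^2$.

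The functionals $\eta\mapsto\mathbb E\varphi_k(\eta)$ are convex and continuous on $L^2$, so they are weakly lower semicontinuous. On $\mathcal Y$ they increase to the functional in (4.1), by (2.5) and monotone convergence. The sets
$$
\Big\{\eta\in\mathcal Y:\ \mathbb E\varphi_k(\eta)\le\sup_jI_j\Big\}
$$
are therefore nonempty, weakly compact and decreasing in $k$. At a common point of these sets, the functional in (4.1) is at most $\sup_jI_j$, which is at most $\widehat V$. That point is a minimizer, and $\sup_jI_j=\widehat V$. ∎

The construction of Section 3 allows negative wealth. If this is prohibited, the index $\ell$ plays no role.

**Corollary 4.6.** Let $V_\Pi^+=\inf\{\mathbb E\,h(\xi-K):\xi\in\mathcal A_\Pi,\ \xi\ge0\}$. Whatever the value of $\ell$, we have $V_\Pi^+\to\widehat V$ as $|\Pi|\to0$. If $h$ is positive on $(-\infty,0)$, then $\widehat V>0$.

*Proof.* The loss $\tilde h(x)=h(x)+((x+K)^-)^2$ agrees with $h$ on $[-K,\infty)$. It has the same $\widehat V$, and its index $\ell$ is infinite. Let $\widetilde V_\Pi$ be its value on the schedule $\Pi$. The variables in Proposition 4.1 are nonnegative, so
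$$
\widetilde V_\Pi\le V^+_\Pi\le\widehat V.
$$
Now apply Theorems 4.5 and 3.2 to $\tilde h$. ∎

For strictly convex losses the terminal wealths converge as well.

**Corollary 4.7.** Let $h$ be strictly convex, with $\ell>0$ and $\widehat V<\infty$, and let $\beta$ attain (4.1). Suppose $|\Pi_j|\to0$, $\xi_j\in\mathcal A_{\Pi_j}$ and $\mathbb E\,h(\xi_j-K)-V_{\Pi_j}\to0$. Then $\xi_j\to Y^\beta_T$ in probability.

*Proof.* Proposition 4.1 provides $\xi'_j\in\mathcal A_{\Pi_j}$ such that $\xi_j'\to Y_T^\beta$ in probability and $\limsup_j\mathbb E\,h(\xi_j'-K)\le\widehat V$. Put
$$
\Delta(x,x')=\tfrac12h(x)+\tfrac12h(x')-h\big(\tfrac12(x+x')\big)\ge0 .
$$
The midpoint of $\xi_j$ and $\xi_j'$ lies in $\mathcal A_{\Pi_j}$. Theorem 4.5 therefore gives $\mathbb E\,\Delta(\xi_j-K,\xi_j'-K)\to0$.

The function $\Delta$ is continuous and positive off the diagonal, and it increases as $x$ moves away from $x'$. So it has a positive lower bound on every set $\{|x'|\le N,\ |x-x'|\ge\varepsilon\}$. Since $(\xi_j')$ is tight, $\xi_j-\xi'_j\to0$ in probability. ∎

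## 5 Loss functions like $h(x)=(x^-)^2$ and $e^{-\alpha x}$, for which $\kappa<\infty$

### 5.1 Conditions for obtaining the continuous-review value

It remains to decide when $\widehat V=V$ for finite $\kappa$. Let $h'$ be the right derivative of $h$. For $y>0$ and $t<T$, define
$$
g(y)=\kappa-h'(y-K),\qquad G_t=\frac{Y_T^*}{Y_t^*},\qquad g_t(y)=\mathbb E\big[G_t\,g(yG_t)\big],\qquad\gamma_t=\frac{|\theta_t|^2}{\delta_t}.
$$
The function $g$ is bounded, nonnegative and nonincreasing. Let $\underline\gamma$ and $\overline\gamma$ be the essential infimum and supremum of $\gamma_t$.

**Theorem 5.1.** Let $\kappa<\infty$. Then $\widehat V=V$ if and only if
$$
y\mapsto y^{\gamma_t}g_t(y)\ \text{ is nondecreasing on }(0,\infty)\text{ for almost every }t. \tag{5.1}
$$
For (5.1) it is sufficient that $y^{\underline\gamma}g(y)$ be nondecreasing, and necessary that $y^{\overline\gamma}g(y)$ be nondecreasing. In particular, if $\gamma_t\equiv\gamma$, then $\widehat V=V$ if and only if $y^\gamma g(y)$ is nondecreasing.

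*Proof.* With $\phi$ as in (4.2), put $f(t,y)=\mathbb E\phi(yG_t)$. Then $f(0,K)=V$ and $\partial_yf=-g_t$.

Let $\Sigma_t^2=\int_t^Ta_s^2ds$ and let $U$ be standard normal. A change of measure gives $g_t(y)=\mathbb E\,g(ye^{\Sigma_t^2/2+\Sigma_tU})$. Differentiating the Gaussian density, we find
$$
0\le g_t(y)\le C,\qquad-\frac{C}{\sqrt{T-t}}\le yg_t'(y)\le0 . \tag{5.2}
$$
For $t<T$, the function $f$ is a smooth function of $(\Sigma_t^2,y)$. It satisfies $\partial_tf+\frac12a^2y^2\partial_{yy}f=0$ for almost every $t$.

Apply Itô's formula to $f(t,Y^\beta_t)$, use $a^2=\delta/\gamma$, and let $t\uparrow T$. The limit is justified by (5.2) and the Lipschitz continuity of $\phi$ on $[0,\infty)$. We obtain
$$
\mathbb E\,\phi(Y_T^\beta)-V=\mathbb E\int_0^T(1-\beta_t)\,\delta_tY^\beta_t\Big[g_t(Y^\beta_t)+\frac{1+\beta_t}{2\gamma_t}Y^\beta_tg_t'(Y^\beta_t)\Big]dt . \tag{5.3}
$$

Put $\Theta(t,y)=g_t(y)+yg_t'(y)/\gamma_t$. Condition (5.1) says that $\Theta(t,\cdot)\ge0$ for almost every $t$. Since $g_t'\le0$, the bracket in (5.3) is at least $\Theta(t,Y^\beta_t)$. Thus (5.1) implies $\widehat V=V$.

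Suppose (5.1) fails. Since $\Theta$ is continuous in $y$, the set $D=\{\Theta<0\}$ has positive Lebesgue measure. Take $\beta_t^\varepsilon=1-\varepsilon\mathbf 1_D(t,Y_t^*)$. Then $Y_t^{\beta^\varepsilon}\to Y_t^*$ in $L^2$ as $\varepsilon\downarrow0$. By (5.2), (5.3) and dominated convergence,
$$
\frac{\mathbb E\,\phi(Y_T^{\beta^\varepsilon})-V}{\varepsilon}\longrightarrow\mathbb E\int_0^T\mathbf 1_D(t,Y_t^*)\,\delta_tY_t^*\,\Theta(t,Y_t^*)\,dt .
$$
The limit is negative, because $Y_t^*$ has a positive density on $(0,\infty)$ for $t>0$. Hence $\widehat V<V$.

For the sufficient condition, write
$$
y^{\gamma_t}g_t(y)=y^{\gamma_t-\underline\gamma}\,\mathbb E\big[G_t^{1-\underline\gamma}(yG_t)^{\underline\gamma}g(yG_t)\big].
$$
For almost every $t$, both factors are then nonnegative and nondecreasing.

For the necessary condition, note that (5.1) makes $y^{\overline\gamma}g_t(y)$ nondecreasing for almost every $t$. As $t\uparrow T$, $g_t\to g$ at the continuity points of $g$. The claim follows because $g$ is right-continuous. ∎

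Suppose $\gamma$ is constant and $g$ is smooth and positive. The condition then says that the utility $-\phi$ has relative risk aversion at most $|\theta|^2/(\mu-r)$ at every positive wealth.

### 5.2 Particular loss functions

Theorems 3.1, 4.5 and 5.1, together with Corollary 4.6, give the following table. It holds in every market satisfying Section 2.1.

| $h(x)$ | $\ell$ | $\kappa$ | Limit of $V_\Pi$ | Limit of $V_\Pi^+$ |
|---|---|---|---|---|
| $\lvert x\rvert^p/p$, $p>1$ | $\infty$ | $\infty$ | $V$ | $V$ |
| $\lvert x\rvert\log(1+\lvert x\rvert)$ | $0$ | $\infty$ | $0$ | $V$ |
| $x^-$ | $0$ | $0$ | $0$ | $\widehat V\in(0,V)$ |
| $(x^-)^p$, $p>1$ | $\infty$ | $0$ | $\widehat V\in(0,V)$ | $\widehat V$ |
| $e^{-\alpha x}-1+\alpha x$, $\alpha>0$ | $\infty$ | $\alpha$ | $\widehat V\in(0,V)$ | $\widehat V$ |

In the last three rows, $y^{\overline\gamma}g(y)$ is positive for small $y$ and tends to zero at infinity. So the necessary condition of Theorem 5.1 fails.

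The gap can be large. For the semivariance, the choice $\beta\equiv0$ gives $\widehat V\le K^2(1-e^{-\int_0^T\delta_sds})^2$. With constant coefficients, $V\sim K^2\delta^2T/(2|\theta|^2)$ as $T\downarrow0$. Hence
$$
\widehat V/V\le(2+o(1))\,|\theta|^2T .
$$

For the exponential loss, Corollary 4.7 applies, and the optimal $\beta$ differs from $1$ on a set of positive measure. Nearly optimal portfolios meet the target exactly at every review. Yet by (2.5) their terminal wealths converge in probability to a variable whose mean is strictly below $K$.

A finite $\kappa$ does not always produce a gap. For $\eta>0$, let $h'(x)=1-(1+x/(2K))^{-\eta}$ when $x\ge-K$, and continue $h'$ to the left as an affine function with positive slope. Then $\ell=\infty$, $\kappa=1$, and $g(y)$ is proportional to $(y+K)^{-\eta}$. If $\gamma$ is constant, then $V_\Pi\to V$ exactly when $\eta\le\gamma$. For this loss, frequent review approximates continuous review when $\mu-r\le|\theta|^2/\eta$, and fails to do so for higher required returns.

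## 6 Conclusion

For convex losses and under the assumptions of Section 2.1, we have determined the limit of the moving target problem as reviews become frequent. When $V>0$, the limit equals the continuous-review value if and only if $\ell>0$ and either $\kappa=\infty$ or (5.1) holds. Otherwise the investor gains between reviews, by selling insurance on expensive states or by buying lottery tickets on cheap ones. This resembles the manipulation of performance measures by option positions described in [5].

Our results concern optimal values at time zero. With finitely many reviews, later selves may wish to deviate from the time-zero plan, and we have not studied the equilibria of that game. We have also not treated a random market price of risk, for which the projections in Proposition 2.4 and Lemma 4.2 no longer apply.

## References

[1] L. Chen and X. Y. Zhou, Naive Markowitz policies, arXiv:2212.07516.

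[2] J. Cvitanić and I. Karatzas, Convex duality in constrained portfolio optimization, *Ann. Appl. Probab.* 2 (1992), 767–818.

[3] C. Czichowsky, Time-consistent mean-variance portfolio selection in discrete and continuous time, arXiv:1205.4748.

[4] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

[5] W. Goetzmann, J. Ingersoll, M. Spiegel and I. Welch, Portfolio performance manipulation and manipulation-proof performance measures, *Rev. Financ. Stud.* 20 (2007), 1503–1546.

[6] H. Föllmer and M. Schweizer, Hedging of contingent claims under incomplete information, in *Applied Stochastic Analysis*, Gordon and Breach, 1991, 389–414.

[7] B. Hajek, Mean stochastic comparison of diffusions, *Z. Wahrsch. Verw. Gebiete* 68 (1985), 315–329.

[8] X. D. He and Z. Jiang, Mean-variance portfolio selection with dynamic targets for expected terminal wealth, *Math. Oper. Res.* 47 (2022), 587–615.

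[9] H. Jin, J.-A. Yan and X. Y. Zhou, Continuous-time mean-risk portfolio selection, *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005), 559–580.

[10] H. Jin and Y. Yang, Time-inconsistent mean-utility portfolio selection with moving target, arXiv:1402.6760.

[11] C. Kardaras and E. Platen, Multiplicative approximation of wealth processes involving no-short-sales strategies via simple trading, arXiv:0812.0033.

[12] D. M. Kreps and W. Schachermayer, Convergence of optimal expected utility for a sequence of discrete-time markets, arXiv:1907.11424.

[13] E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, *Systems Control Lett.* 14 (1990), 55–61.

[14] I. Redeker and R. Wunderlich, Portfolio optimization under dynamic risk constraints: continuous vs. discrete time trading, arXiv:1602.00570.

[15] M. Schweizer, On the minimal martingale measure and the Föllmer–Schweizer decomposition, *Stochastic Anal. Appl.* 13 (1995), 573–599.

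[16] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958), 171–176.

[17] J. Temme, Power utility maximization in discrete-time and continuous-time exponential Lévy models, arXiv:1103.5575.
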